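# A Sharp Threshold At Confidence One Half For Trainable Calibration Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration penalties such as MMCE are trained by backpropagating through the confidence while holding the predicted label fixed. We determine how much of the confidence range can be calibrated by descent in this way. Take $K\ge3$ classes and any regular measure of confidence and correctness (roughly, a finite formula that is differentiable where it is positive). Suppose it vanishes exactly at calibration on some interval inside $(1/K,1/2)$. Then, for every penalty weight, its full-batch training gradient can approximate any continuous vector field on a compact set, up to scale, using a finite dataset and logits that are affine in the parameters. Training can therefore cycle forever, however small the steps. For Laplacian MMCE and its reweighted form, the same holds at every mini-batch size. Smoothing the argmax does not give an exact measure either: a continuous fixed-size batch loss that has mean zero on all calibrated models is blind to miscalibration at confidences up to $1/2$. The threshold is sharp, since a modified kernel detects all miscalibration above $1/2$ and has a true gradient. We also give a two-class example where likelihood training reaches calibration error near $0$, while full-batch MMCE training from an open set of initializations oscillates forever with error near $1/6$.

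## 1. Introduction

Neural classifiers are often overconfident (Guo et al., 2017). Kumar et al. (2018) proposed to correct this during training by adding a kernel penalty, the Maximum Mean Calibration Error (MMCE), to the negative log likelihood (NLL). Their measure is meant to have two properties. It is *sound*, vanishing exactly when the confidence in the predicted label is calibrated. It is also *trainable* by gradient methods. They proved the first property and supported the second by experiments.

Their training procedure ignores the dependence of the predicted label on the parameters. Later work noted this omission and smoothed the argmax, with empirical gains (Bohdal et al., 2023; Huang et al., 2023). Could a better kernel, or a different measure altogether, be both sound and provably trainable?

We show that with $K\ge3$ classes the answer changes at confidence $1/2$. If a regular measure is sound on any interval inside $(1/K,1/2)$, its full-batch training gradient can imitate an arbitrary vector field (Theorem 1). This happens for models with affine logits, whose NLL is convex, and for every positive penalty weight. The main step is to show that soundness forces the gradient to reveal arbitrarily many individual predictions. For both forms of Laplacian MMCE, the conclusion holds at every batch size (Theorem 2).

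Continuous losses on batches of fixed size meet the same threshold. If their mean vanishes at calibration, they detect nothing at confidences up to $1/2$ (Theorem 3). Above $1/2$, a simple change of kernel removes both obstacles (Theorem 4).

In Theorems 1 and 2 the predicted probabilities move only slightly. Section 6 shows that the effect can also be large, and that unmodified MMCE can fail with two classes. In a two-parameter example, full-batch training accuracy alternates forever between about $1/3$ and $2/3$. All our constructions are worst-case, and they do not contradict the reported empirical benefits of MMCE.

## 2. Problem Setup

A dataset has finitely many distinct inputs $i$, with rational weights $w_i$ summing to one and rational label distributions $\pi_i$ on $\{1,\dots,K\}$. Repeating examples realizes it as an ordinary finite sample. An *affine model* has logits $z_i(\theta)=A_i\theta+b_i\in\mathbb R^K$ and probabilities $p_i=\mathrm{softmax}(z_i)$. This is logistic regression with class-dependent features and fixed offsets, as obtained by linearizing a network. The loss $\mathrm{NLL}(\theta)=-\sum_{i,y} w_i\pi_{iy}\log p_{iy}$ is convex.

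Input $i$ has predicted label $\hat y_i\in\arg\max_y p_{iy}$, confidence $r_i=p_{i\hat y_i}$ and accuracy $a_i=\pi_{i\hat y_i}$. Ties may be broken by any fixed measurable rule. Let $c\in\{0,1\}$ indicate a correct prediction. A law of $(r,c)$ is *calibrated* if $E[c\mid r]=r$.

A *measure* is a nonnegative function $\Phi$ of finitely supported laws of $(r,c)$. We write

$$\Psi_w(r,a)=\Phi\Big(\sum_i w_i\,\delta_{r_i}\otimes\mathrm{Bernoulli}(a_i)\Big).$$

For a kernel $k$ with feature map $\phi$, MMCE is

$$\Psi_w(r,a)=\Big\|\sum_i w_i(a_i-r_i)\phi(r_i)\Big\|. \tag{1}$$

The reweighted form $\mathrm{MMCE}_w$, used in the experiments of Kumar et al. (2018), is the distance between the mean of $(1-r)\phi(r)$ over correct examples and the mean of $r\phi(r)$ over incorrect ones. We take an empty mean to be zero. The Laplacian kernel of width $\tau$ is $k(r,s)=e^{-|r-s|/\tau}$. Its features at distinct points are linearly independent unit vectors.

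Training with weight $\lambda>0$ takes steps $\theta_{t+1}=\theta_t-\eta_t g(\theta_t)$ with $\eta_t>0$, where the *training gradient* is

$$g(\theta)=\nabla\mathrm{NLL}(\theta)+\lambda\sum_i\frac{\partial\Psi_w}{\partial r_i}(r,a)\,\nabla p_{i\hat y_i}(\theta). \tag{2}$$

At a kink of $|\cdot|$ or $(\cdot)_+$, any slope between the one-sided slopes may be used. For a mini-batch of $m$ independent draws, the expected penalty is again a function $\Psi_w(r,a)$, and (2) is then the expected batch gradient.

Let $J$ be an open interval. We use three definitions.

- $\Phi$ is **sound on $J$** if, among laws with all confidences in $J$, it vanishes exactly on the calibrated ones.
- $\Phi$ is **regular on $J$** if the following holds for every number $n$ of equally weighted inputs. On the pairs $(r,a)\in J^n\times J^n$ with distinct $r_i$, the function $\Psi_w$ is continuous and definable in an o-minimal structure, and $\nabla_r\Psi_w$ exists and is continuous wherever $\Psi_w>0$.
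- $\Phi$ is **conservative** if, for every dataset, affine model and $\lambda>0$, we have $\oint g\cdot d\theta=0$ on every smooth closed curve along which $g$ is defined.

Definability holds for every finite formula built from arithmetic, roots, $\exp$, $\log$ and $\max$ (Wilkie, 1996). For instance, MMCE and its square, with a Laplacian or Gaussian kernel, are regular and sound on $(0,1)$. Conservativity is the sense of "trainable" that we study. It asks only that $g$ behave like the gradient of some objective.

## 3. Arbitrary Training Dynamics from Near Ties

We say that a penalty **can follow any field** if the following holds. For every $\lambda>0$, compact $\Theta\subset\mathbb R^d$, continuous $V:\Theta\to\mathbb R^d$ and $\gamma>0$, there are a dataset, an affine model and $\varepsilon>0$ such that

$$\|-g(\theta)/\varepsilon-V(\theta)\|\le\gamma\qquad\text{for all }\theta\in\Theta. \tag{3}$$

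The factor $\varepsilon$ only rescales the step size. We first reduce (3) to a property that does not involve a model.

A penalty **reads predictions** if, for every $N\ge1$ and $\delta>0$, there are

- positive rational weights $w_0,\dots,w_N$ summing to one,
- confidences $r^*_0\in(1/K,1)$ and $r_1^*,\dots,r_N^*\in(1/K,1/2)$,
- rational accuracies $a_0\in[0,1)$ and $a_j^0,a_j^1\ge0$ with $a_j^0+a_j^1\le1$, and
- an affine map $D:\mathbb R^{N+1}\to\mathbb R^N$,

with the following property. For each $\sigma\in\{0,1\}^N$, put $a(\sigma)=(a_0,a_1^{\sigma_1},\dots,a_N^{\sigma_N})$. Then $\nabla_r\Psi_w(r,a(\sigma))$ exists and is continuous for $r$ near $r^*$, and its value $G^\sigma$ at $r^*$ satisfies

$$\|D(G^\sigma)-\sigma\|_\infty\le\delta. \tag{4}$$

### 3.1. Building the Model

**Lemma 1.** *For $K\ge3$, a penalty that reads predictions can follow any field.*

*Proof.* By the Stone–Weierstrass theorem, $V$ is uniformly close to a finite sum of vector multiples of cosines of affine functions. Replace each cosine by a fine staircase. At a jump of the staircase, both adjacent values are close to the cosine. This gives affine functions $h_1,\dots,h_N$ and vectors $v_0,\dots,v_N$ such that

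$$\Big\|V(\theta)-v_0-\sum_{j=1}^N\sigma_jv_j\Big\|\le\gamma/2$$

whenever $\sigma$ is compatible with $\theta\in\Theta$. Compatible means that $\sigma_j=1$ if $h_j(\theta)>0$ and $\sigma_j=0$ if $h_j(\theta)<0$.

Apply (4) with $\delta\sum_j\|v_j\|\le\gamma/4$. Since $D$ is affine, there are vectors $u,u_0,\dots,u_N$ with

$$\Big\|V(\theta)-u-\sum_{i=0}^NG_i^\sigma u_i\Big\|\le3\gamma/4 \tag{5}$$

for all compatible pairs.

Choose $t_i$ so that $r_0^*=e^{t_0}/(e^{t_0}+K-1)$ and $r_j^*=e^{t_j}/(2e^{t_j}+K-2)$ for $j\ge1$. The ranges of the confidences make this possible with every $t_i>0$. For vectors $\alpha_i,\beta$ to be chosen, set

$$z_0=(t_0+\varepsilon\alpha_0\!\cdot\!\theta,\ \ \varepsilon\beta\!\cdot\!\theta,\ \ -\varepsilon\beta\!\cdot\!\theta,\ \ 0,\dots,0),$$

$$z_j=(t_j+\varepsilon\alpha_j\!\cdot\!\theta+\varepsilon^2h_j(\theta),\ \ t_j+\varepsilon\alpha_j\!\cdot\!\theta,\ \ 0,\dots,0).$$

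Input $0$ has labels $1,2$ in proportions $a_0,1-a_0$. Input $j$ has labels $1,2,3$ in proportions $a_j^1,\ a_j^0,\ 1-a_j^0-a_j^1$.

For small $\varepsilon$ and $\theta\in\Theta$, input $0$ is assigned class $1$, and input $j$ is assigned class $1$ or $2$ according to the sign of $h_j$. The accuracy vector is therefore $a(\sigma)$ for a compatible $\sigma$. Uniformly on $\Theta$, the softmax derivative gives $r=r^*+O(\varepsilon)$ and

$$\nabla p_{i\hat y_i}=\varepsilon s_i\alpha_i+O(\varepsilon^2),\qquad s_0=r_0^*(1-r_0^*),\quad s_j=r_j^*(1-2r_j^*),$$

$$\nabla\mathrm{NLL}=\varepsilon\Big[w_0(r_0^*-a_0)\alpha_0+\sum_{j\ge1}w_j(2r_j^*-a_j^0-a_j^1)\alpha_j-w_0(1-a_0)\beta\Big]+O(\varepsilon^2).$$

Every $s_i$ is positive. Put $\alpha_i=-u_i/(\lambda s_i)$, and then choose $\beta$ so that the bracket equals $-u$. By (2),

$$-g(\theta)/\varepsilon=u+\sum_iG_i^\sigma u_i+o(1)$$

uniformly as $\varepsilon\to0$. Together with (5), this proves (3). □

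### 3.2. Why Does Training Fail?

While no prediction changes, $g$ is the gradient of the objective. When a prediction changes, the objective jumps, and $g$ does not register the jump.

Consider a single example, whose MMCE is $|c-r|$. Raise its confidence from $0.35$ to $0.45$ while it is correct, make it incorrect, lower the confidence to $0.35$, and make it correct again. The penalty falls along both legs, yet the example returns to its starting state. This loop needs ties at two different confidences. With $K\ge3$ classes, ties occur throughout $(1/K,1/2)$. They never occur above $1/2$.

## 4. Analyzing the Limits of Trainability

We first show that soundness below $1/2$ forces a regular measure to read predictions. We then treat mini-batches and continuous surrogates, and finally show that the threshold is attained.

### 4.1. Soundness and Arbitrary Dynamics

**Theorem 1.** *Let $K\ge3$, and let $\Phi$ be regular and sound on a nonempty open interval $J\subset(1/K,1/2)$. Then the full-batch penalty $\Phi$ can follow any field.*

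*Proof.* We verify the hypothesis of Lemma 1. Fix $N$, and take $n=N+1$ equally weighted inputs. Let $\Omega$ be a product of $n$ disjoint open subintervals of $J$, and write $\Psi=\Psi_w$. On $\Omega\times\Omega$, soundness says that $\Psi(r,a)=0$ exactly when $r=a$.

*Every direction occurs near every $a$.* Fix $a\in\Omega$, a unit vector $v$, and an arbitrarily small closed ball in $\Omega$ centred at $a$. Let $b>0$ be the minimum of $\Psi(\cdot,a)$ on its boundary. Pick $s>0$ such that $a+sv$ is inside the ball and $\Psi(a+sv,a)<b/2$. Pick a smooth $\chi:\mathbb R\to(0,b)$ with $\chi'>0$ and $\chi(s)-\chi(0)>b/2$. Consider

$$r\mapsto\Psi(r,a)-\chi\big(v\cdot(r-a)\big).$$

This function is positive on the boundary of the ball, negative at $a$, and smaller at $a+sv$ than at $a$. Its minimum over the ball is thus attained at an interior point $r\ne a$. At that point $\nabla_r\Psi(r,a)$ is a positive multiple of $v$.

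*A dense set of directions occurs at one $r$.* For a nonempty open subset $O$ of the unit sphere, let $\Omega_O$ be the set of $r\in\Omega$ such that $\nabla_r\Psi(r,a)$ is nonzero, with direction in $O$, for some $a\in\Omega\setminus\{r\}$. This set is open by continuity and dense by the previous step. By Baire's theorem, some $r^*$ belongs to $\Omega_O$ for every $O$ in a countable base.

Put $G(a)=\nabla_r\Psi(r^*,a)$. On the open set $W=\{a\in\Omega\setminus\{r^*\}:G(a)\ne0\}$, the continuous map $H=G/\|G\|$ has dense image in the sphere $S^N$.

*The Jacobian of $G$ has rank at least $N$ somewhere.* Derivatives and images of definable maps are definable. We use two consequences of cell decomposition (van den Dries & Miller, 1996):

1. A definable map on an open set is $C^2$ on a dense open definable subset.
2. A dense definable subset of $S^N$ has nonempty interior in $S^N$.

Let $W'\subset W$ be the subset given by the first fact for $G$. By continuity $H(W')$ is dense, so by the second fact it has interior. Sard's theorem applies to $C^2$ maps from dimension $N+1$ to dimension $N$, so $H(W')$ contains a regular value. Hence the Jacobian of $H$ has rank $N$ at some $a\in W'$, and that of $G$ has rank at least $N$. This is an open condition, so we may take $a$ rational.

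*Decoding.* Number the coordinates $0,\dots,N$ so that columns $1,\dots,N$ of the Jacobian of $G$ at $a$ are independent. Let $C$ be a left inverse of the matrix they form. For a small rational $t>0$, put

$$a_j^0=a_j,\qquad a_j^1=a_j+t,\qquad D(x)=C\big(x-G(a)\big)/t.$$

All these accuracies lie in $J$, so $a_j^0+a_j^1<1$. Every $a(\sigma)$ lies in $W'$, so $\nabla_r\Psi(\cdot,a(\sigma))$ is continuous near $r^*$. By differentiability, $D(G^\sigma)\to\sigma$ as $t\to0$ for each $\sigma$. This gives (4). □

### 4.2. MMCE with Mini-Batches

Theorem 1 does not cover expected mini-batch penalties, which need not vanish at calibration. For the algorithm of Kumar et al. (2018) we verify (4) directly.

**Theorem 2.** *Let $K\ge3$ and $m\ge1$, and take a Laplacian kernel of any width. The expected MMCE of a batch of size $m$ can follow any field. So can the expected $\mathrm{MMCE}_w$.*

*Proof.* Give input $0$ weight $1-N\omega$, confidence $1/2$ and accuracy $0$. Give each input $j\ge1$ a small rational weight $\omega$ and accuracies $a_j^0=0$, $a_j^1=1$.

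For $0<r<1/2$, let $F_c(r)$ be the penalty of a batch with $m-1$ copies of input $0$ and one example $(r,c)$. Its square is positive and analytic in $r$, so $F_c$ is analytic. We claim that $F_1-F_0$ is not constant. For $m=1$ it equals $1-2r$ for both penalties, so let $m\ge2$.

For MMCE,

$$mF_c(r)=\big\|(c-r)\phi(r)-\tfrac{m-1}{2}\phi(\tfrac12)\big\|.$$

As $r\uparrow1/2$, we get $F_1-F_0\to-1/m$. For $r<1/2$, the two vectors differ by the unit vector $\phi(r)$, which is parallel to neither. The strict triangle inequality gives $F_1-F_0>-1/m$.

For $\mathrm{MMCE}_w$, the function $F_0$ is the same and $F_1=\|(1-r)\phi(r)-\tfrac12\phi(\tfrac12)\|$. Now $F_1-F_0\to-1/2$, while $F_1>0$ and $F_0<1/2$ for $r<1/2$. This proves the claim.

By analyticity, there are distinct $r_1^*,\dots,r_N^*\in(1/K,1/2)$ with $F_1'(r_j^*)\ne F_0'(r_j^*)$. In any batch, the vector inside the norm is a nontrivial combination of independent features. Every batch penalty is therefore smooth near $r^*$.

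A batch consists of one copy of input $j$ and $m-1$ copies of input $0$ with probability $m\omega+O(\omega^2)$. All other batches containing $j$ have total probability $O(\omega^2)$. Thus

$$G_j^\sigma=m\omega F'_{\sigma_j}(r_j^*)+O(\omega^2).$$

The affine map

$$D_j(x)=\frac{x_j/(m\omega)-F_0'(r_j^*)}{F_1'(r_j^*)-F_0'(r_j^*)}$$

satisfies (4) for small $\omega$, and Lemma 1 applies. □

**Corollary 1.** *In the setting of Theorem 1 or 2, for each $\lambda>0$ there are a dataset and a two-parameter affine model with the following property. Let $\zeta>0$, $\tfrac12\le\|\theta_0\|\le\tfrac32$ and $\sum_t\eta_t=\infty$. If $\sum_t\eta_t^2$ is small enough, then with probability at least $1-\zeta$ the training iterates stay in $0.4\le\|\theta\|\le1.6$ and wind around the origin infinitely often. For full batches the conclusion is deterministic, and a small $\sup_t\eta_t$ can replace the condition on $\sum_t\eta_t^2$.*

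*Proof.* Apply (3) on the disc $\Theta$ of radius $2$, with $\gamma=0.1$ and $V(\theta)=(1-\|\theta\|^2)\theta+\theta^\perp$. Here $\theta^\perp$ is $\theta$ rotated by a right angle. The field $V$ is $12$-Lipschitz on $\Theta$.

The batch gradients $\hat g_s$ are bounded on $\Theta$. Consider the martingale $M_t=-\sum_{s<t}\eta_s(\hat g_s-g(\theta_s))$, stopped when the iterates leave $\Theta$. By Doob's inequality, $\sup_t\|M_t\|\le10^{-3}$ with probability at least $1-\zeta$ if $\sum_t\eta_t^2$ is small. For full batches, $M_t=0$.

On this event, while $\psi_t=\theta_t-M_t$ lies in the annulus $\tfrac12\le\|\psi\|\le\tfrac32$,

$$\psi_{t+1}=\psi_t+\varepsilon\eta_t\big(V(\psi_t)+e_t\big),\qquad\|e_t\|<0.2.$$

The radial component of $V$ exceeds $0.37$ at radii in $[0.5,0.6]$ and is below $-1.3$ at radii in $[1.4,1.5]$. So for small steps $\psi_t$ never leaves the annulus. The tangential component of $V$ there is at least $0.5$, so the polar angle of $\psi_t$ grows by at least $\varepsilon\eta_t/10$ per step. These increments sum to infinity, and $\|\theta_t-\psi_t\|\le10^{-3}$. □

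### 4.3. Continuous Surrogates

One might avoid the jumps by using a continuous function of the whole probability vector. We show that an exact batch loss of this kind loses the same range of confidences.

Let $\Delta$ be the open probability simplex. Call a finitely supported law $Q$ of $(p,y)\in\Delta\times\{1,\dots,K\}$ *tie-free* if every $p$ in its support has a unique largest coordinate.

**Theorem 3.** *Let $K\ge3$. Let $\ell$ be a continuous real function of $m$ pairs $(p,y)$, and put $R(Q)=E_{Q^m}[\ell]$. Suppose $R(Q)=0$ for every calibrated tie-free $Q$. Then $R(Q)=0$ for every tie-free $Q$ that is calibrated at all confidences above $1/2$.*

*Proof.* Fix such a $Q$. By continuity we may assume that no confidence equals $1/2$, since such vectors can be moved slightly towards the uniform vector.

For each confidence $s\in(1/K,1/2)$ of $Q$, let $a_s$ be the accuracy at $s$. Define $Q'$ by keeping the part of $Q$ above $1/2$ and moving all mass at confidence $s$ to the tied vector

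$$\Big(s,\ s,\ \tfrac{1-2s}{K-2},\dots,\tfrac{1-2s}{K-2}\Big).$$

Give this mass label $1$ with probability $2s$ and label $3$ otherwise. Put $Q_t=tQ+(1-t)Q'$.

For $0\le t\le1/K$, the number

$$b_s=\frac{s-ta_s}{2s(1-t)}$$

lies in $[0,1]$. Break the ties of $Q_t$ independently of the label, as follows. On a fraction $b_s$ of the tied mass, move a small probability $\xi$ from coordinate $2$ to coordinate $3$. On the rest, move it from coordinate $1$ to coordinate $3$.

The confidence remains $s$, and the accuracy at $s$ becomes $ta_s+(1-t)2sb_s=s$. The perturbed law is thus calibrated and tie-free. Letting $\xi\to0$ gives $R(Q_t)=0$ for $0\le t\le1/K$. Since $R(Q_t)$ is a polynomial in $t$, it also vanishes at $t=1$. □

### 4.4. Attaining the Threshold

For a Laplacian kernel $k$ and independent draws $(r,c),(r',c')$, define

$$\Phi_+=E\big[(c-r)(c'-r')\,(r-\tfrac12)_+(r'-\tfrac12)_+\,k(r,r')\big]. \tag{6}$$

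This is the squared MMCE for the feature map $(r-\tfrac12)_+\phi(r)$.

**Theorem 4.** *Let $K\ge2$. The measure $\Phi_+$ is the mean of a continuous loss on pairs of examples. It is regular on $(1/2,1)$ and vanishes exactly when all confidences above $1/2$ are calibrated. For any dataset and any model with $C^1$ logits, the objective $F=\mathrm{NLL}+\lambda\Phi_+$ is locally Lipschitz, and along every absolutely continuous path*

$$\tfrac{d}{dt}F(\theta(t))=g(\theta(t))\cdot\dot\theta(t)\quad\text{for almost every }t. \tag{7}$$

*Consequently, for $K\ge3$ and a nonempty open interval $J\subset(1/K,1)$, a conservative measure that is regular and sound on $J$ exists if and only if $J\subset(1/2,1)$.*

*Proof.* Regularity is immediate from (6), and the zero set follows from linear independence of the features. At most one coordinate of $p$ exceeds $1/2$, so

$$(c-r)(r-\tfrac12)_+=\sum_{l=1}^K(\mathbf 1[y=l]-p_l)(p_l-\tfrac12)_+.$$

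This is Lipschitz in $p$, as is $r=\max_lp_l$, and $k$ is Lipschitz too. Hence the pair loss is Lipschitz and $F$ is locally Lipschitz.

For (7) we use a standard argument for piecewise smooth functions (see Bolte & Pauwels, 2021). Fixing the predicted labels and a branch of each $|\cdot|$ and $(\cdot)_+$ produces finitely many $C^1$ functions $F_\iota$. At each $\theta$, the vector $g(\theta)$ is a convex combination of gradients $\nabla F_\iota(\theta)$ with $F_\iota(\theta)=F(\theta)$. Along the path, each $F-F_\iota$ is absolutely continuous, so its derivative vanishes almost everywhere on its zero set. Taking the convex combination proves (7).

Integrating (7) around a closed curve shows that $\Phi_+$ is conservative, which settles the case $J\subset(1/2,1)$. Any other $J$ contains a subinterval of $(1/K,1/2)$. Theorem 1, applied on the unit circle with $V(\theta)=\theta^\perp$ and $\gamma=1/2$, then gives $-\oint g\cdot d\theta\ge\pi\varepsilon>0$. □

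In particular, every solution of $\dot\theta=-g$ decreases $\mathrm{NLL}+\lambda\Phi_+$ at rate $\|g\|^2$. With two classes, $\Phi_+$ ignores only exact ties.

## 5. Related Work

Kumar et al. (2018) introduced MMCE and the gradient (2). Błasiok et al. (2023) showed that Laplacian MMCE is polynomially related to the distance from calibration. Their analysis concerns a fixed binary event, so changes of the predicted label do not arise. Widmann et al. (2019) defined kernel measures on the whole probability vector. These test a stronger notion of calibration, and so fall outside the hypothesis of Theorem 3.

The closest work is by Huang et al. (2023). They point out that MMCE training sets the gradient of correctness to zero, and they improve it empirically with the soft ranks of Bohdal et al. (2023). Theorem 3 limits how exact any such continuous replacement can be. Lu et al. (2025) show that passing to the top label can destroy the truthfulness of a calibration error with three or more classes. Their result concerns expected scores, whereas our main theorem concerns training dynamics. Lux et al. (2026) deliberately use a non-conservative update to calibrate segmentation models. We know of no earlier non-convergence theorem for MMCE, or for sound measures as a class.

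Updates that omit part of a gradient are known to diverge in temporal-difference learning (Tsitsiklis & Van Roy, 1997). Cycles in logistic regression can arise from large steps (Meng et al., 2024), while ours persist as the steps vanish. The idea of showing that a class of systems contains arbitrary dynamics goes back to Smale (1976), and Andrade et al. (2021) applied it to learning in games. The first step of Lemma 1 is the familiar approximation of a vector field by a one-layer network, as in Funahashi & Nakamura (1993). The next section adapts the classical relaxation oscillator.

## 6. A Two-Class Example

We use the Laplacian kernel with the width $0.4$ chosen by Kumar et al. (2018). ECE denotes the expected calibration error with 20 equal, left-closed bins.

**Theorem 5.** *For every $\lambda>0$ and $\gamma\in(0,1/12)$ there are a two-class dataset with six distinct inputs, a two-parameter affine model, a rectangle $\mathcal R$ and $\eta_*>0$ with the following properties. Let $0<\eta_t\le\eta_*$ and $\sum_t\eta_t=\infty$.*

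1. *Gradient descent on NLL converges from every initialization to a model whose MMCE and ECE are at most $\gamma$.*
2. *Full-batch training on $\mathrm{NLL}+\lambda\,\mathrm{MMCE}$ from any point of $\mathcal R$ has MMCE and ECE at least $1/6-\gamma$ at every step. It does not converge. Its accuracy is infinitely often within $\gamma$ of $1/3$, and infinitely often within $\gamma$ of $2/3$.*
3. *If $\lambda\ge4$, then during that training the confidence on one input is infinitely often above $0.95$ and infinitely often below $0.6$.*

*Proof.* Write $\theta=(x,y)$. We choose $\rho\in(0.5,0.55)$ close to $1/2$, and then positive constants $x_+,L,\nu,\omega,\varepsilon$ in that order, with $\nu,\omega$ rational. Put $w=1-\omega-\nu\omega$ and $h=x-L(y-x_+/2)$.

| Input | Weight | Share of label 1 | Log-odds of class 1 |
|---|---|---|---|
| 1 | $\omega$ | $0.95$ | $\log19+x$ |
| 2 | $\nu\omega$ | $0.95$ | $\log19+y$ |
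| 3 | $w/3$ | $1$ | $\varepsilon h$ |
| 4 | $w/6$ | $1$ | $\varepsilon(y-x_+/8)$ |
| 5 | $w/6$ | $1$ | $\varepsilon$ |
| 6 | $w/3$ | $0$ | $\log(\rho/(1-\rho))$ |

*Two modes.* Suppose $y\ge x_+/4$, so that input 4 is correct. Set $\sigma=+$ if input 3 is correct and $\sigma=-$ otherwise. As $\omega,\varepsilon\to0$, the vector in (1) tends to

$$\mu_\sigma=q_\sigma\phi(\tfrac12)-\tfrac\rho3\phi(\rho),\qquad q_+=\tfrac13,\quad q_-=0.$$

The limiting accuracies are $2/3$ and $1/3$. Inputs 3 to 6 share a bin, so the limiting ECE is $|q_\sigma-\rho/3|$. Both this and $\|\mu_\sigma\|$ tend to $1/6$ as $\rho\downarrow1/2$.

*Limiting forces.* Put $u_\sigma(r)=\langle\mu_\sigma,\phi(r)\rangle/\|\mu_\sigma\|$ and $r(x)=19e^x/(1+19e^x)$. For $r=r(x)>1/2$, define

$$f_\sigma(x)=0.95-r+\lambda r(1-r)\big[u_\sigma(r)-(0.95-r)u_\sigma'(r)\big].$$

For $r>\rho$, the bracket equals $u_\sigma(r)(1.35-r)/0.4$. It has sign $\sigma$, because $e^{-(\rho-1/2)/0.4}>\rho$. For $1/2<r<\rho$, it equals

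$$\frac{q_\sigma k(r,\frac12)(1.35-r)+\frac\rho3k(r,\rho)(0.55-r)}{0.4\,\|\mu_\sigma\|}>0.$$

At $r=\rho$ we allow any value between the one-sided limits.

Choose $x_{\min}$ with $1/2<r(x_{\min})<\rho$. Since $f_\pm(x)\to-0.05$ as $x\to\infty$, we can choose $x_{\max}>0$ with $f_\pm(x_{\max})<0$. The signs above give $f_+>0$ on $[x_{\min},0]$ and $f_-<0$ on $[0,x_{\max}]$. Hence there are $x_{\min}<x_-<0<x_+<x_{\max}$ and $\kappa>0$ with

$$f_+\ge2\kappa\ \text{ on }[x_{\min},x_+],\qquad f_-\le-2\kappa\ \text{ on }[x_-,x_{\max}]. \tag{8}$$

After decreasing $\kappa$, we also have $f_\pm\ge2\kappa$ near $x_{\min}$ and $f_\pm\le-2\kappa$ near $x_{\max}$.

If $\lambda\ge4$, we can take $r(x_-)=0.6$. Indeed, for $r\in[0.6,0.95]$,

$$\lambda r\,k(r,\rho)(1.35-r)/0.4\ge4\cdot0.95\,e^{-9/8}>1,$$

so $f_-<0.95-r-(1-r)=-0.05$ there.

*The training gradient.* Set

$$\mathcal R=[x_{\min},x_{\max}]\times[x_+/4,\,3x_+/4],\qquad L=9\max(|x_{\min}|,x_{\max})/x_+.$$

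In $\mathcal R$, we have $h>0$ when $y\le3x_+/8$ and $h<0$ when $y\ge5x_+/8$. Let $C=\kappa+\sup|f_\pm|$, with the supremum over $[x_{\min},x_{\max}]$, and take $\nu<\kappa/(LC)$.

With $d_j=w_j(a_j-r_j)$, differentiating (1) gives

$$\frac{\partial\Psi_w}{\partial r_i}=\frac{w_i}{\Psi_w}\Big[-\sum_jd_jk(r_i,r_j)+(a_i-r_i)\sum_{j\ne i}d_j\,\partial_1k(r_i,r_j)\Big].$$

For small $\omega$ and $\varepsilon$, the denominator exceeds $0.1$ on $\mathcal R$, and inputs 3 to 5 have lower confidence than inputs 1 and 2. Inputs 3 to 6 contribute $O(\varepsilon)$ directly to $g$. Therefore

$$-g(x,y)=\omega\big(f_\sigma(x)+e,\ \ \nu(f_\sigma(y)+e')\big),$$

where $e,e'=O(\omega+\varepsilon/(\nu\omega))$ uniformly on $\mathcal R$. Choose $\omega$ and then $\varepsilon$ small enough that $|e|,|e'|\le\kappa$.

*Oscillation.* Near each edge of $\mathcal R$ the update points inward, so $\mathcal R$ is invariant for small $\eta_*$. By (8), each step moves $y$ by at least $\eta_t\omega\nu\kappa$ in direction $\sigma$. Since $y$ is bounded and $\sum_t\eta_t=\infty$, the mode changes infinitely often.

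If $\sigma_t=+$ and $x_t\le x_+$, then $h_t\ge0$ and

$$h_{t+1}-h_t\ge\eta_t\omega(\kappa-L\nu C)>0,$$

so $\sigma_{t+1}=+$. A change from $+$ to $-$ therefore requires $x_t>x_+$. In the same way, a change from $-$ to $+$ requires $x_t<x_-$. Both happen infinitely often. With $\rho-1/2$, $\omega$ and $\varepsilon$ small enough, this proves parts 2 and 3.

*Training on NLL alone.* Inputs 1 and 2 make NLL strictly convex and coercive, and its gradient is Lipschitz. So gradient descent converges to its minimizer for small $\eta_*$. As $\varepsilon\to0$, this minimizer tends to $(0,0)$, where input 3 is correct and input 4 is not. As $\omega\to0$ too, the vector in (1) there tends to $\tfrac16\phi(\tfrac12)-\tfrac\rho3\phi(\rho)$, and ECE tends to $|\tfrac16-\tfrac\rho3|$. Both vanish as $\rho\downarrow1/2$, which proves part 1. □

## 7. Conclusion

With at least three classes, a regular measure of confidence and correctness can be both sound and conservative on a range of confidences exactly when that range lies above $1/2$. Soundness on any lower interval allows arbitrary training dynamics on affine models. Continuous fixed-size batch losses that have mean zero at calibration face the same threshold. With two classes, multiplying the feature map by $(r-\tfrac12)_+$ and squaring the measure restores descent while ignoring only exact ties.

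Theorem 1 does not cover measures that have kinks at distinct confidences away from calibration, such as those defined by linear programs. It remains open whether these can be conservative below $1/2$, and how often the cycles constructed here occur on natural data.
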